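\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rs}{r^{\star}}
\newcommand{\Ms}{M^{\star}}
\newcommand{\ds}{\delta^{\star}}
\newcommand{\hd}{\hat{\delta}}

\title{Sharp Restricted Isometry Bounds Beyond $1/2$ for\\ Nonconvex Matrix Recovery and Phase Retrieval}
\author{Claude}
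\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex recovery of a rank-1 matrix has no spurious local minima if the restricted isometry property (RIP) holds with $\delta<1/2$. For true rank $\rs$ and search rank $r$, the best known condition is $\delta<1/(1+\sqrt{\rs/r})$. We strengthen both results by taking into account a second constant $\nu$, which measures how indefinite the measurement matrices are. The new threshold is never below the known one, and is strictly above it whenever $\nu<1/4$. In the rank-1 case, recovery is guaranteed if and only if $\delta<1/2$ or $3\delta^{2}+2\nu\delta<1$. Semidefinite measurement matrices have $\nu\le0$, and we prove that the sharp RIP threshold for phase retrieval is $1/\sqrt{3}$ over the reals and $1/\sqrt{2}$ over the complex numbers. For real semidefinite measurements and any true rank, a search rank $r>\rs-1+(\kappa-1)^{2}/(2\kappa)$ suffices, where $\kappa=(1+\delta)/(1-\delta)$. General measurements need $r>\rs(\kappa-1)^{2}/4$.
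\end{abstract}

\section{Introduction}

In \emph{low-rank matrix recovery}, an $n\times n$ ground truth $\Ms\succeq0$ of rank $\rs\ge1$ is observed through linear measurements
\[
b=\cA(\Ms),\qquad\cA(M)=\begin{bmatrix}\langle A_{1},M\rangle&\cdots&\langle A_{m},M\rangle\end{bmatrix}^{T},
\]
where the $A_{i}$ may be taken to be symmetric. A common way to find $\Ms$ is to pick a search rank $r\ge\rs$ and run a local search on
\begin{equation}
\underset{X\in\R^{n\times r}}{\text{minimize}}\quad f(X)\equiv\frac{1}{2}\|\cA(XX^{T})-b\|^{2}.\label{eq:prob}
\end{equation}
We say that $f$ has \emph{no spurious local minima} if
\[
\nabla f(X)=0,\quad\nabla^{2}f(X)\succeq0\quad\iff\quad XX^{T}=\Ms.
\]
In that case every algorithm that reaches a second-order critical point recovers $\Ms$. The standard hypothesis for such a guarantee is the following.

\begin{defn}[Restricted isometry property]\label{def:rip}
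For $\delta\in[0,1)$, the map $\cA$ satisfies $\delta$-RIP if
\[
(1-\delta)\|M\|_{F}^{2}\le\|\cA(M)\|^{2}\le(1+\delta)\|M\|_{F}^{2}
\]
for every symmetric $M$ with $\rank(M)\le r+\rs$. We write $\kappa=(1+\delta)/(1-\delta)$.
\end{defn}

The main theorem of \citet{ZSL19} is that, for $r=\rs=1$, the guarantee holds when $\delta<1/2$ and can fail when $\delta\ge1/2$. It has since been extended to all ranks.

\begin{thm}[\citealp{ZSL19,Z25,MZ26}]\label{thm:known}
If $\cA$ satisfies $\delta$-RIP with
\[
\delta<\delta_{0}\equiv\frac{1}{1+\sqrt{\rs/r}},
\]
then $f$ has no spurious local minima. For $n\ge r+\rs$, the constant $\delta_{0}$ cannot be increased.
\end{thm}

Any stronger guarantee under this RIP must therefore use more than $\delta$. The counterexample of \citet{ZSL19} suggests what to use. Its spurious point $x$ is orthogonal to the true factor $z$, and it is held in place by a heavily weighted measurement proportional to the \emph{indefinite} matrix $xz^{T}+zx^{T}$. Many applications have no such measurements. In phase retrieval and covariance sketching, for example, every $A_{i}=a_{i}a_{i}^{T}$ is positive semidefinite. We quantify the difference by a single number, defined for every $\cA$.

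\begin{defn}[Indefiniteness constant]\label{def:nu}
The indefiniteness constant of $\cA$ is
\[
\nu(\cA)\equiv\max_{u,v\text{ orthonormal}}\ \sum_{i=1}^{m}\Big[|u^{T}A_{i}v|^{2}-(u^{T}A_{i}u)(v^{T}A_{i}v)\Big].
\]
\end{defn}

Each summand is minus the determinant of the compression of $A_{i}$ to a plane. Hence $\nu(\cA)\le0$ if every $A_{i}$ is semidefinite, while an exact isometry has $\nu(\cA)=1/2$.

In this paper, we derive an RIP threshold that depends on $\nu(\cA)$ and contains Theorem~\ref{thm:known} as its worst case. For $r=\rs=1$, we determine exactly which pairs $(\delta,\nu)$ guarantee recovery; they include values of $\delta$ arbitrarily close to one. We also find the sharp RIP threshold for real and complex phase retrieval at every search rank.

\section{Main Results}

Throughout, $n\ge2$. We begin with the setting of \citet{ZSL19}.

\begin{thm}[Rank-1 guarantee]\label{thm:one}
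Let $r=\rs=1$, $\delta\in[0,1)$ and $\nu\in\R$.
\begin{itemize}
\item Suppose that
\[
\delta<1/2\qquad\text{or}\qquad3\delta^{2}+2\nu\delta<1.
\]
If $\cA$ satisfies $\delta$-RIP and $\nu(\cA)\le\nu$, then $f$ has no spurious local minima.
\item Otherwise, for every rank-1 ground truth, there is an $\cA$ that satisfies $\delta$-RIP and $\nu(\cA)\le\nu$ and whose $f$ has a spurious second-order critical point.
\end{itemize}
\end{thm}

The threshold is $1/2$ for $\nu\ge1/4$, equals $1/\sqrt{3}$ at $\nu=0$, and tends to one as $\nu$ decreases to $-1$. The hypothesis can be met at every $\delta<1$. For instance, an operator with $\|\cA(M)\|^{2}=(1-\delta)\|M\|_{F}^{2}+\delta(\tr M)^{2}$ has RIP constant $\delta$ and $\nu(\cA)=(1-3\delta)/2$, so that $3\delta^{2}+2\nu(\cA)\delta=\delta<1$. The theorem covers this operator and all operators near it.

For general ranks, define
\begin{equation}
\ds(\nu)\equiv\min_{\substack{1\le\ell\le\rs\\ k=r-\rs+\ell}}\ \max\left\{\frac{1}{1+\sqrt{\ell/k}},\ \frac{\sqrt{k}}{\nu\sqrt{\ell}+\sqrt{\nu^{2}\ell+k+2}}\right\},\label{eq:thr}
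\end{equation}
where $\ell$ is an integer. We also allow noise in the measurements, and write $\cA^{T}(y)=\sum_{i}y_{i}A_{i}$.

\begin{thm}[Guarantee for all ranks]\label{thm:all}
Let $\nu\ge0$, or let $r=1$ and $\nu>-1$.
\begin{itemize}
\item If $\cA$ satisfies $\delta$-RIP with $\delta<\ds(\nu)$ and $\nu(\cA)\le\nu$, then $f$ has no spurious local minima. More generally, if $b=\cA(\Ms)+\xi$, then every second-order critical point satisfies
\begin{equation}
\|XX^{T}-\Ms\|_{F}\le\frac{\sqrt{r+\rs}\,\|\cA^{T}(\xi)\|_{\op}}{\ds(\nu)-\delta}.\label{eq:noise}
\end{equation}
\item Let $n\ge r+\rs$, and let $\rs=1$ or $\nu\ge1/4$. If $\delta\ge\ds(\nu)$, then there is a noiseless instance with $\delta$-RIP and $\nu(\cA)\le\nu$ that has a spurious second-order critical point.
\end{itemize}
\end{thm}

Since $\ell/k\le\rs/r$, we always have $\ds(\nu)\ge\delta_{0}$, so Theorem~\ref{thm:all} implies Theorem~\ref{thm:known}. For $r=\rs$, the inequality is strict exactly when $\nu<1/4$. For $r>\rs$, it is strict on the larger range $\nu<(1+\delta_{0})/2-\delta_{0}/\sqrt{r\rs}$.

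Our last theorem concerns semidefinite measurements. We state it over both fields $\F\in\{\R,\C\}$. In the complex case, $X\in\C^{n\times r}$, symmetric matrices become Hermitian, and transposes become conjugate transposes. Set
\[
\omega=2\quad\text{if }\F=\R,\qquad\omega=1\quad\text{if }\F=\C.
\]

\begin{thm}[Semidefinite measurements]\label{thm:psd}
Let $\F\in\{\R,\C\}$.
\begin{itemize}
\item If every $A_{i}$ is semidefinite, or more generally if $\nu(\cA)\le0$, and if $\cA$ satisfies $\delta$-RIP with
\[
\delta<\sqrt{\frac{r-\rs+1}{r-\rs+1+\omega}},
\]
then $f$ has no spurious local minima.
\item If $n\ge r+\rs$ and $\delta\ge\sqrt{r/(r+\omega)}$, then there is an instance with $\delta$-RIP and rank-1 measurement matrices $A_{i}\succeq0$ that has a spurious second-order critical point. If the inequality on $\delta$ is strict, this point is a local minimum.
\end{itemize}
\end{thm}

The two bounds coincide for $\rs=1$, which is the case of phase retrieval. The resulting sharp thresholds are as follows.
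\begin{center}
\begin{tabular}{llcccc}
\hline
Measurements & Threshold & $r=1$ & $r=2$ & $r=4$ & $r=10$\\
\hline
General (Theorem~\ref{thm:known}) & $1/(1+1/\sqrt{r})$ & 0.500 & 0.586 & 0.667 & 0.760\\
Real phase retrieval & $\sqrt{r/(r+2)}$ & 0.577 & 0.707 & 0.816 & 0.913\\
Complex phase retrieval & $\sqrt{r/(r+1)}$ & 0.707 & 0.816 & 0.894 & 0.953\\
\hline
\end{tabular}
\end{center}

For higher true ranks, it is more informative to solve for the search rank. Over the reals, Theorem~\ref{thm:known} and Theorem~\ref{thm:psd} respectively ask for
\[
r>\rs\cdot\frac{(\kappa-1)^{2}}{4}\qquad\text{and}\qquad r>\rs-1+\frac{(\kappa-1)^{2}}{2\kappa}.
\]
The first bound is multiplicative in $\rs$ and quadratic in $\kappa$. The second is additive and linear, and it is optimal up to the term $\rs-1$.

In most cases, Theorem~\ref{thm:known} does not apply to semidefinite measurements at all. This follows from the next bound, which we prove in Appendix~\ref{app:floor}.

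\begin{prop}\label{prop:floor}
Let $n\ge r+\rs$. If $\cA$ satisfies $\delta$-RIP and $\nu(\cA)\le0$, then $\kappa\ge1+(r+\rs)/\omega$. Equality is attained by an operator with rank-1 measurement matrices.
\end{prop}

Theorem~\ref{thm:known} needs $\kappa<1+2\sqrt{r/\rs}$. By Proposition~\ref{prop:floor}, real semidefinite measurements in dimension $n\ge r+\rs$ can meet this only if $\rs=1$ and $r\le13$, and complex ones never can. In contrast, substituting $\kappa=1+(r+\rs)/2$ shows that the real hypothesis of Theorem~\ref{thm:psd} can be met whenever $3r\ge5(\rs-1)$.

\section{Related work}

\subsection{Sharp RIP thresholds}

The sufficient condition $\delta<1/5$ is due to \citet{BNS16} and \citet{GJZ17}, and the counterexample at $\delta=1/2$ is due to \citet{ZJSL18}. \citet{ZSL19} closed the gap in rank one by optimizing over counterexamples. \citet{Z25} obtained the threshold $\delta_{0}$ for all ranks, and \citet{MZ26} extended it to nonsymmetric and regularized problems. The bound (\ref{eq:noise}) has the form of their unregularized error bound, with $\ds(\nu)$ in place of $\delta_{0}$. Our counterexamples use the same arrangement of spurious point and ground truth as these papers, with different operators. Earlier, \citet{MSL22} combined RIP with structural information on $\cA^{T}\cA$, such as sparsity.

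\subsection{Phase retrieval and semidefinite measurements}

\citet{SQW18} proved that Gaussian phase retrieval has no spurious local minima given enough samples. The work closest to ours is that of \citet{M25}. He bounds the Hessian of $f$ by applying the Cauchy--Schwarz inequality to each $A_{i}\succeq0$ and summing over the columns of $X$. For a rank-1 ground truth, this already gives a search rank that is linear in a suitable condition number. The second inequality of our Lemma~\ref{lem:curv} is his step, with $\nu(\cA)$ added as an error term. See also \citet{M26} for guarantees beyond RIP with applications to rank-1 measurements.

These results avoid RIP because it fails for Gaussian rank-1 measurements unless $m$ is very large \citep[see][]{CSV13}. We do not improve their sample complexities. We answer the deterministic question of how large $\delta$ can be, for which we know of no earlier sharp result in this class.

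\subsection{Spectral conditions at critical points}

The first inequality of Lemma~\ref{lem:curv} is the symmetric form of a result of \citet{HLB20}. The idea of using RIP to compare the singular values of a critical point with those of the gradient appears in \citet{UV20} and \citet{ZBL21}. Lemma~\ref{lem:spec} is a comparison of this kind, arranged so that it can be combined with both inequalities of Lemma~\ref{lem:curv}.

\section{Preliminaries}

\subsection{Notation}

We work over $\F\in\{\R,\C\}$ unless stated otherwise. We write $X^{*}$ for the conjugate transpose, $\Sym^{n}$ for the real vector space of self-adjoint matrices, and $\langle X,Y\rangle=\operatorname{Re}\tr(X^{*}Y)$. Every $M\in\Sym^{n}$ splits as $M=[M]_{+}-[M]_{-}$ with $[M]_{\pm}\succeq0$ and $[M]_{+}[M]_{-}=0$. For a candidate point $X$, we write
\[
P=XX^{*},\qquad E=P-\Ms,\qquad Q=\cA^{T}(b-\cA(P)),
\]
and we call $X$ \emph{spurious} if $E\ne0$.

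\subsection{A consequence of RIP}

Let $\mathcal{U}\subseteq\F^{n}$ be a subspace of dimension at most $r+\rs$. The matrices in $\Sym^{n}$ with range in $\mathcal{U}$ form a linear space on which the RIP inequality holds. A symmetric bilinear form has the same norm as its quadratic form. Therefore, for any two such matrices $M$ and $M'$,
\begin{equation}
|\langle\cA(M),\cA(M')\rangle-\langle M,M'\rangle|\le\delta\|M\|_{F}\|M'\|_{F}.\label{eq:polar}
\end{equation}

\subsection{Optimality conditions}

Expanding the square in (\ref{eq:prob}) gives, for every $Y\in\F^{n\times r}$,
\begin{equation}
f(Y)=f(X)-\langle Q,YY^{*}-P\rangle+\tfrac{1}{2}\|\cA(YY^{*}-P)\|^{2}.\label{eq:expand}
\end{equation}
Setting $Y=X+\epsilon V$ and collecting powers of $\epsilon$ shows that $X$ is a second-order critical point if and only if
\begin{equation}
QX=0,\qquad2\langle Q,VV^{*}\rangle\le\|\cA(XV^{*}+VX^{*})\|^{2}\quad\forall V\in\F^{n\times r}.\label{eq:soc}
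\end{equation}

\section{Main idea: Curvature requires correlation}\label{sec:idea}

Suppose that a spurious point contains a direction $u$ and misses a direction $v$ of the ground truth. To keep $u$ from rotating towards $v$, the operator must respond strongly to $uv^{*}+vu^{*}$. If $\nu(\cA)$ is small, this forces $\cA(uu^{*})$ and $\cA(vv^{*})$ to be positively correlated. These correlations add up over all such pairs $(u,v)$, while RIP bounds their sum. The following statement makes this precise.

\begin{prop}[Necessary condition]\label{prop:key}
Let $\cA$ satisfy $\delta$-RIP and $\nu(\cA)\le\nu$, where $\nu\ge0$ or $\rs=1$. Let $b=\cA(\Ms)+\xi$, and let $X$ be a spurious second-order critical point with
\[
\hd\equiv\delta+\frac{\sqrt{r+\rs}\,\|\cA^{T}(\xi)\|_{\op}}{\|E\|_{F}}<1.
\]
Then, for some $\ell\in\{1,\ldots,\rs\}$ and $k=r-\rs+\ell$,
\begin{equation}
1-\hd^{2}\le\hd\cdot\min\left\{(1+\hd)\sqrt{\frac{\ell}{k}},\ \ \omega\left(\frac{\hd}{k}+\nu\sqrt{\frac{\ell}{k}}\right)\right\}.\label{eq:key}
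\end{equation}
\end{prop}

All of our guarantees follow from this proposition.

\begin{proof}[Proof of the first parts of Theorems~\ref{thm:one}, \ref{thm:all} and \ref{thm:psd}]
Inequality (\ref{eq:key}) is equivalent to the pair
\begin{equation}
\hd\ge\frac{1}{1+\sqrt{\ell/k}},\qquad(k+\omega)\hd^{2}+\omega\nu\sqrt{k\ell}\,\hd\ge k.\label{eq:pair}
\end{equation}
Without noise, we have $\hd=\delta$, and every $X$ with $E=0$ is a global minimum. For $k=\ell=1$ and $\omega=2$, the pair reads $\delta\ge1/2$ and $3\delta^{2}+2\nu\delta\ge1$. This gives Theorem~\ref{thm:one}. For $\nu=0$, it implies $\delta^{2}\ge k/(k+\omega)$ with $k\ge r-\rs+1$. This gives Theorem~\ref{thm:psd}.

For Theorem~\ref{thm:all}, note that $\ds(\nu)<1$ on the stated range of $\nu$. The second entry of the maximum in (\ref{eq:thr}) is the positive root of the quadratic in (\ref{eq:pair}) with $\omega=2$. So a spurious second-order critical point has $\hd\ge\ds(\nu)$, by (\ref{eq:pair}) if $\hd<1$ and trivially otherwise. Rearranging yields (\ref{eq:noise}).
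\end{proof}

It remains to prove Proposition~\ref{prop:key}. We keep its hypotheses for the rest of this section.

\subsection{Technical lemmas}

The first lemma shows that $Q$ must be large relative to $P$.

\begin{lem}[Spectral comparison]\label{lem:spec}
For some $\ell\in\{1,\ldots,\rs\}$ and $k=r-\rs+\ell$, there are orthonormal vectors $u_{1},\ldots,u_{k},v_{1},\ldots,v_{\ell}$ and vectors $p\in\R^{k}$, $q\in\R^{\ell}$ with positive entries such that
\[
Pu_{i}=p_{i}u_{i},\qquad v_{j}^{*}Qv_{j}=q_{j},\qquad(1-\hd^{2})\|p\|\le\hd\|q\|.
\]
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\mathcal{U}=\range(P)+\range(\Ms)$. We have $Q=\cA^{T}(\xi)-\cA^{T}\cA(E)$. For every $M\in\Sym^{n}$ with range in $\mathcal{U}$, inequality (\ref{eq:polar}) gives
\[
\langle E+\Pi Q\Pi,M\rangle=\langle E,M\rangle-\langle\cA(E),\cA(M)\rangle+\langle\cA^{T}(\xi),M\rangle\le\hd\|E\|_{F}\|M\|_{F}.
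\]
Hence $\|E+\Pi Q\Pi\|_{F}\le\hd\|E\|_{F}$. Put $Q_{\pm}=[\Pi Q\Pi]_{\pm}$. Since $QX=0$, we have $\Pi Q\Pi P=0$ and so $Q_{\pm}P=0$. It follows that
\[
\|E+\Pi Q\Pi\|_{F}^{2}=\|E+Q_{+}\|_{F}^{2}+\|Q_{-}\|_{F}^{2}+2\langle\Ms,Q_{-}\rangle.
\]
The last two terms are nonnegative, and therefore
\begin{equation}
\|E+Q_{+}\|_{F}\le\hd\|E\|_{F}.\label{eq:ball}
\end{equation}
As $E\ne0$ and $\hd<1$, this shows that $Q_{+}\ne0$. In turn, $X$ has rank $r$. Indeed, if $Xw=0$ for a unit vector $w$, then taking $V=vw^{*}$ in (\ref{eq:soc}) for arbitrary $v$ would give $Q\preceq0$.

Now let $N=(1-\hd^{2})P+Q_{+}\succeq0$. Expanding the squares and using (\ref{eq:ball}) yields
\begin{equation}
\begin{aligned}
\|N-(1-\hd^{2})\Ms\|_{F}^{2}&=(1-\hd^{2})\left(\|E+Q_{+}\|_{F}^{2}-\hd^{2}\|E\|_{F}^{2}\right)+\hd^{2}\|Q_{+}\|_{F}^{2}\\
&\le\hd^{2}\|Q_{+}\|_{F}^{2}.
\end{aligned}\label{eq:near}
\end{equation}
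Since $Q_{+}P=0$, the positive eigenvalues of $N$ are the $r$ positive eigenvalues of $(1-\hd^{2})P$ together with those of $Q_{+}$. Select the $\rs$ largest, breaking ties arbitrarily. Let $q_{1},\ldots,q_{\ell}$ be the selected ones that come from $Q_{+}$. Then $k=r-\rs+\ell$ positive eigenvalues $p_{1},\ldots,p_{k}$ of $P$ are left unselected.

By the Eckart--Young theorem, the squared distance from $N$ to a matrix of rank $\rs$ is at least the sum of squares of its unselected eigenvalues. So (\ref{eq:near}) implies
\[
(1-\hd^{2})^{2}\|p\|^{2}+\|Q_{+}\|_{F}^{2}-\|q\|^{2}\le\hd^{2}\|Q_{+}\|_{F}^{2}.
\]
If $\ell=0$, this forces $Q_{+}=0$, which we have excluded. Thus $\ell\ge1$. Using $\|Q_{+}\|_{F}\ge\|q\|$, we obtain $(1-\hd^{2})^{2}\|p\|^{2}\le\hd^{2}\|q\|^{2}$.

Finally, take $u_{i}$ and $v_{j}$ to be corresponding orthonormal eigenvectors of $P$ and $Q_{+}$. Each $v_{j}$ lies in $\mathcal{U}$, is orthogonal to $\range(P)$, and satisfies $v_{j}^{*}Qv_{j}=v_{j}^{*}\Pi Q\Pi v_{j}=q_{j}$.
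\end{proof}

The second lemma bounds $Q$ from above in two ways.

\begin{lem}[Curvature bounds]\label{lem:curv}
Let $u,v$ be orthonormal, with $Pu=\lambda u$ and $\lambda>0$. Then
\[
v^{*}Qv\le(1+\delta)\lambda,\qquad v^{*}Qv\le\omega\lambda\big(\langle\cA(uu^{*}),\cA(vv^{*})\rangle+\nu\big).
\]
\end{lem}

\begin{proof}
The vector $w=X^{*}u/\sqrt{\lambda}$ has unit length and satisfies $Xw=\sqrt{\lambda}\,u$. Taking $V=vw^{*}$ in (\ref{eq:soc}) gives
\begin{equation}
v^{*}Qv\le\frac{\lambda}{2}\|\cA(uv^{*}+vu^{*})\|^{2}=2\lambda\sum_{i=1}^{m}(\operatorname{Re}u^{*}A_{i}v)^{2}.\label{eq:rot}
\end{equation}
The first bound follows from RIP, since $\|uv^{*}+vu^{*}\|_{F}^{2}=2$. If $\F=\C$, we average (\ref{eq:rot}) with the same inequality for $\sqrt{-1}\,v$. For either field, the result is $v^{*}Qv\le\omega\lambda\sum_{i}|u^{*}A_{i}v|^{2}$. The second bound now follows from Definition~\ref{def:nu}.
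\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

Take the vectors given by Lemma~\ref{lem:spec}. Since $1-\hd^{2}\le\hd\,\|q\|/\|p\|$, it is enough to show that $\|q\|/\|p\|$ is at most each entry of the minimum in (\ref{eq:key}).

The first bound of Lemma~\ref{lem:curv} gives $q_{j}^{2}\le(1+\hd)^{2}p_{i}^{2}$ for all $i$ and $j$. Summing yields $k\|q\|^{2}\le(1+\hd)^{2}\ell\|p\|^{2}$, which is the first entry.

For the second entry, we apply the second bound to $(u_{i},v_{j})$, multiply by $q_{j}/p_{i}$, and sum over $i$ and $j$. With $U=\sum_{i}u_{i}u_{i}^{*}$ and $W=\sum_{j}q_{j}v_{j}v_{j}^{*}$, this gives
\[
\|q\|^{2}\sum_{i=1}^{k}\frac{1}{p_{i}}\le\omega\Big(\langle\cA(U),\cA(W)\rangle+\nu k\sum_{j=1}^{\ell}q_{j}\Big).
\]
The matrices $U$ and $W$ are orthogonal, and their ranges span a space of dimension $k+\ell\le r+\rs$. So (\ref{eq:polar}) gives $\langle\cA(U),\cA(W)\rangle\le\hd\sqrt{k}\,\|q\|$. Next, $\nu\sum_{j}q_{j}\le\nu\sqrt{\ell}\,\|q\|$, by Cauchy--Schwarz if $\nu\ge0$ and with equality if $\ell=1$. Lastly, $\sum_{i}1/p_{i}\ge k^{2}/\sum_{i}p_{i}\ge k^{3/2}/\|p\|$. Combining these estimates,
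\[
\frac{k^{3/2}\|q\|^{2}}{\|p\|}\le\omega\left(\hd\sqrt{k}+\nu k\sqrt{\ell}\right)\|q\|.
\]
Dividing by $k^{3/2}\|q\|$ completes the proof.\qed

\section{Counterexamples at the thresholds}\label{sec:counter}

We now prove the second parts of the three theorems. The smallest case can be checked by hand.

\begin{example}\label{exa:small}
Let $\F=\R$, $n=2$ and $\Ms=e_{1}e_{1}^{T}$. Measure along the four vectors $e_{1}$, $e_{2}$ and $e_{1}\pm e_{2}$, scaled so that
\[
\|\cA(M)\|^{2}=(1-\delta)(M_{11}^{2}+M_{22}^{2})+\frac{\delta}{2}\sum_{\pm}(M_{11}+M_{22}\pm2M_{12})^{2}.
\]
This form has eigenvalues $1-\delta$, $2\delta$ and $1+\delta$, so $\cA$ satisfies $\delta$-RIP for $\delta\ge1/3$. The objective is given by
\[
2f(x)=(1-\delta^{2})+x_{1}^{4}+(x_{2}^{2}-\delta)^{2}+2x_{1}^{2}(3\delta x_{2}^{2}-1).
\]
Thus $x=(0,\sqrt{\delta})$ is a spurious second-order critical point once $\delta\ge1/\sqrt{3}$.
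\end{example}

To reach higher dimensions, we cannot simply extend an example by the identity, because this would raise $\nu(\cA)$ to at least $1/2$. We instead couple the new coordinates to the old ones through a trace-like measurement. The rank restriction in Definition~\ref{def:rip} keeps the RIP constant from growing.

\subsection{A family of block operators}

Let $n\ge r+\rs$. Fix $\delta\in(0,1)$, $\ell\in\{1,\ldots,\rs\}$ and $k=r-\rs+\ell$. Split the coordinates into blocks 1, 2, 3 of sizes $\ell$, $k$, $n-k-\ell$, with coordinate projectors $I_{1},I_{2},I_{3}$. Define
\[
s=\sqrt{k/\ell}\ge1,\qquad t=\frac{\delta}{s},\qquad h=\frac{1-\delta^{2}}{t}>1-\delta,\qquad\Sigma_{0}=sI_{1}+I_{2},\qquad\Sigma=\Sigma_{0}+I_{3}.
\]
The space $\Sym^{n}$ is the orthogonal sum of the following subspaces, some of which may be trivial:
\begin{itemize}
\item $T_{0}$, spanned by $I_{1}$, $I_{2}$ and the matrices supported on block $(3,3)$;
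\item $T_{1}$ and $T_{2}$, the traceless matrices supported on blocks $(1,1)$ and $(2,2)$, respectively;
\item $T_{12}$, $T_{13}$ and $T_{23}$, the matrices supported on the respective pairs of off-diagonal blocks.
\end{itemize}
Write $M_{[\alpha]}$ for the component of $M$ in $T_{\alpha}$. We consider operators of the form
\begin{equation}
\|\cA(M)\|^{2}=\gamma\langle\Sigma,M\rangle^{2}+\Big(\frac{\delta}{k}-\gamma\Big)\langle\Sigma_{0},M\rangle^{2}+\sum_{\alpha}w_{\alpha}\|M_{[\alpha]}\|_{F}^{2}.\label{eq:family}
\end{equation}

\begin{lem}\label{lem:family}
Let $\cA$ satisfy (\ref{eq:family}) with $\gamma\ge0$, and with $\gamma=0$ if $\ell<\rs$. Suppose that
\begin{equation}
w_{0}=1-\delta,\qquad w_{12}\ge h,\qquad1-\delta\le w_{\alpha}\le1+\delta-2k\gamma\quad\forall\alpha.\label{eq:weights}
\end{equation}
Then $\cA$ satisfies $\delta$-RIP, and there is a rank-$\rs$ ground truth for which $f$ has a spurious second-order critical point. If $\ell=\rs$ and $w_{12}>h$, this point is a local minimum.
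\end{lem}

\begin{proof}
Since $1-\delta<w_{12}\le1+\delta-2k\gamma$, we have $k\gamma<\delta$. All terms of (\ref{eq:family}) are therefore nonnegative.

\emph{RIP.} We have $\Sigma_{0}\in T_{0}$ and $\|\Sigma_{0}\|_{F}^{2}=2k$. Without its first term, the form (\ref{eq:family}) has eigenvalue $1+\delta-2k\gamma$ along $\Sigma_{0}$, and its other eigenvalues are among the $w_{\alpha}$. All of them lie in $[1-\delta,\,1+\delta-2k\gamma]$. If $\gamma>0$, then $k+\ell=r+\rs$. The squares of the $k+\ell$ largest eigenvalues of $\Sigma$ sum to $2k$. By von Neumann's trace inequality and Cauchy--Schwarz, the first term is then at most $2k\gamma\|M\|_{F}^{2}$ whenever $\rank(M)\le r+\rs$. Hence $\cA$ satisfies $\delta$-RIP.

\emph{First-order condition.} Block 3 has at least $2(\rs-\ell)$ coordinates. Let $D$ be the projector onto $\rs-\ell$ of them, and set
\[
\Ms=I_{1}+2D,\qquad P=tI_{2}+2D.
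\]
These matrices have ranks $\rs$ and $r$. Let $S=\{i:P_{ii}>0\}$, and let $X$ have columns $\sqrt{P_{ii}}\,e_{i}$, indexed by $i\in S$. Then $E=tI_{2}-I_{1}$ is a nonzero element of $T_{0}$, and $\langle\Sigma,E\rangle=\langle\Sigma_{0},E\rangle=-(1-\delta)\sqrt{k\ell}$. Using $\sqrt{k\ell}\,\delta/k=t$, we find
\[
Q=-\cA^{T}\cA(E)=q_{1}I_{1}+q_{3}I_{3},\qquad q_{1}=1-\delta^{2}=ht,\qquad q_{3}=\frac{k\gamma}{\delta}(1-\delta)t<(1-\delta)t.
\]
Since $\gamma D=0$, we have $QX=0$.

\emph{Second-order condition.} For $j\notin S$ and $i\in S$, let $c_{ji}=w_{12}$ if $j$ is in block 1 and $i$ is in block 2, and let $c_{ji}=1-\delta$ otherwise. By (\ref{eq:family}) and (\ref{eq:weights}), every $M\in\Sym^{n}$ satisfies
\begin{equation}
\|\cA(M)\|^{2}\ge2\sum_{j\notin S}\sum_{i\in S}c_{ji}|M_{ji}|^{2}.\label{eq:offdiag}
\end{equation}
For $M=XV^{*}+VX^{*}$, these entries are $M_{ji}=\sqrt{P_{ii}}\,V_{ji}$. Also, $\langle Q,VV^{*}\rangle=\sum_{j\notin S}\sum_{i\in S}Q_{jj}|V_{ji}|^{2}$. So (\ref{eq:soc}) holds provided that $c_{ji}P_{ii}\ge Q_{jj}$ for all $j\notin S$ and $i\in S$. If $i$ is in block 2, this follows from $w_{12}t\ge q_{1}$ and $(1-\delta)t>q_{3}$. If $i$ is in block 3, then $q_{3}=0$, and it follows from $2(1-\delta)\ge q_{1}$.

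\emph{Local minimality.} Let $\ell=\rs$ and $w_{12}>h$. Partition $Y\in\F^{n\times r}$ into row blocks $Y_{1},Y_{2},Y_{3}$, and let $\sigma$ be the smallest singular value of the square matrix $Y_{2}$. By (\ref{eq:expand}), (\ref{eq:offdiag}) and $\langle Q,P\rangle=0$,
\begin{align*}
f(Y)-f(X)&\ge w_{12}\|Y_{1}Y_{2}^{*}\|_{F}^{2}+(1-\delta)\|Y_{3}Y_{2}^{*}\|_{F}^{2}-q_{1}\|Y_{1}\|_{F}^{2}-q_{3}\|Y_{3}\|_{F}^{2}\\
&\ge(w_{12}\sigma^{2}-q_{1})\|Y_{1}\|_{F}^{2}+\big((1-\delta)\sigma^{2}-q_{3}\big)\|Y_{3}\|_{F}^{2}.
\end{align*}
As $Y\to X$, we have $\sigma^{2}\to t$, so both coefficients are positive near $X$.
\end{proof}

When $\rs=1$, the ground truth above is $e_{1}e_{1}^{*}$. Any other rank-1 ground truth is obtained by a unitary change of basis and a rescaling of $\Ms$ and $X$. Neither operation changes $\delta$, $\nu(\cA)$, or the ranks and signs of the $A_{i}$.

Both applications of Lemma~\ref{lem:family} use the elementary bound
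\begin{equation}
1+\delta-\frac{2\delta^{2}}{1+\delta}=1+\frac{\delta(1-\delta)}{1+\delta}\ge1.\label{eq:elem}
\end{equation}

\subsection{Sharpness in Theorems~\ref{thm:one} and \ref{thm:all}}

Let $\F=\R$. The second case of Theorem~\ref{thm:one} forces $\nu>-1$ and $\delta\ge\ds(\nu)$, so it is a special case of Theorem~\ref{thm:all}. RIP is preserved when $\delta$ increases, so we may take $\delta=\ds(\nu)\in[1/2,1)$.

Let $\ell$ attain the minimum in (\ref{eq:thr}). Then (\ref{eq:key}) holds with $\hd=\delta$ and $\omega=2$. Dividing it by $t$ gives
\begin{equation}
h\le1+\delta,\qquad\nu_{0}\equiv\frac{h}{2}-\frac{\delta}{\sqrt{k\ell}}\le\nu.\label{eq:hnu}
\end{equation}
Set $\gamma=0$ if $\nu\ge1/4$. Otherwise $\ell=\rs=1$, and we set $\gamma=(1+\delta-h)/(2k)$. In both cases $0\le\gamma<\delta/k$. We take the following measurement matrices:
\begin{itemize}
\item an orthonormal basis of $\Sym^{n}$, multiplied by $\sqrt{1-\delta}$;
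\item $\sqrt{\gamma}\,\Sigma$ and $\sqrt{\delta/k-\gamma}\,\Sigma_{0}$;
\item $\sqrt{(h-1+\delta)/2}\,(e_{i}e_{j}^{T}+e_{j}e_{i}^{T})$ for each $i$ in block 1 and $j$ in block 2.
\end{itemize}
This operator has the form (\ref{eq:family}), with $w_{12}=h$ and all other weights equal to $1-\delta$. Lemma~\ref{lem:family} applies, and it remains to check that $\nu(\cA)\le\nu$.

For orthonormal $u,v$, let $\pi_{ij}=(u_{i}v_{j}-u_{j}v_{i})^{2}$, so that $\sum_{i<j}\pi_{ij}=1$. Consider the sum in Definition~\ref{def:nu}. An orthonormal basis of $\Sym^{n}$ contributes $1/2$ in total. A diagonal matrix with entries $d_{i}$ contributes $-\sum_{i<j}d_{i}d_{j}\pi_{ij}$, by the Cauchy--Binet formula. The matrix $e_{i}e_{j}^{T}+e_{j}e_{i}^{T}$ contributes $\pi_{ij}$. So the sum is a linear combination of the $\pi_{ij}$. Its coefficient equals $\nu_{0}$ when $i$ is in block 1 and $j$ is in block 2. Every other coefficient is at most $(1-\delta)/2-\gamma$, because $\Sigma\succeq I$ and $\Sigma_{0}\succeq0$. In view of (\ref{eq:hnu}), we need only show that
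\[
\frac{1-\delta}{2}-\gamma\le\nu.
\]

If $\nu\ge1/4$, this holds because $\delta\ge1/2$. If $\nu<1/4$ and $r=1$, the left side equals $h/2-\delta=\nu_{0}$. The remaining case has $0\le\nu<1/4$, $\ell=1$ and $k=r\ge2$. Here both entries of the maximum in (\ref{eq:thr}) are at most $\sqrt{r/(r+2)}$. Hence $\zeta\equiv r(1-\delta^{2})-2\delta^{2}\ge0$ and $2\delta/\sqrt{r}\le1$. In terms of $\zeta$,
\[
r(1-\delta)=\frac{\zeta+2\delta^{2}}{1+\delta},\qquad h=\frac{\zeta+2\delta^{2}}{\delta\sqrt{r}},\qquad\nu_{0}=\frac{\zeta}{2\delta\sqrt{r}}.
\]
Therefore
\[
2r\Big(\frac{1-\delta}{2}-\gamma\Big)=\frac{\zeta}{\delta\sqrt{r}}\Big(\frac{\delta\sqrt{r}}{1+\delta}+1\Big)+\Big[\frac{2\delta}{\sqrt{r}}+\frac{2\delta^{2}}{1+\delta}-(1+\delta)\Big].
\]
The square bracket is nonpositive by (\ref{eq:elem}), and $\delta\sqrt{r}/(1+\delta)\le\sqrt{r}/2\le r-1$. So the right side is at most $2r\nu_{0}\le2r\nu$, as required.\qed

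\subsection{Rank-1 measurements for Theorem~\ref{thm:psd}}

Let $\F\in\{\R,\C\}$, $\ell=\rs$, $k=r$ and $\gamma=(1-\delta)/\omega$. The hypothesis on $\delta$ says that $r(1-\delta^{2})\le\omega\delta^{2}$, or equivalently
\begin{equation}
r\gamma\le\frac{\delta^{2}}{1+\delta}.\label{eq:rgamma}
\end{equation}
In particular, $\gamma<\delta/r$. Define the $3\times3$ matrix
\[
C=\gamma\begin{bmatrix}s\\1\\1\end{bmatrix}\begin{bmatrix}s\\1\\1\end{bmatrix}^{T}+\Big(\frac{\delta}{r}-\gamma\Big)\begin{bmatrix}s\\1\\0\end{bmatrix}\begin{bmatrix}s\\1\\0\end{bmatrix}^{T}+\frac{1-\delta}{\rs}e_{1}e_{1}^{T}+\frac{1-\delta}{r}e_{2}e_{2}^{T}.
\]
Its entries are $C_{11}=1/\rs$, $C_{22}=1/r$, $C_{12}=\delta/\sqrt{r\rs}$, $C_{13}=s\gamma$ and $C_{23}=C_{33}=\gamma$. It is a sum of four terms $cc^{T}$ with $c$ entrywise nonnegative. A random vector $\rho$ that is uniform on the four vectors $2c$ is thus nonnegative and satisfies $\Ex[\rho\rho^{T}]=C$.

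Let $g_{1}$ and $g_{2}$ be uniform on the spheres of radius $\sqrt{\rs}$ in $\F^{\rs}$ and of radius $\sqrt{r}$ in $\F^{r}$. Let $g_{3}$ be a standard Gaussian vector in $\F^{n-r-\rs}$. With $\rho,g_{1},g_{2},g_{3}$ independent, set
\[
a=(\sqrt{\rho_{1}}\,g_{1},\ \sqrt{\rho_{2}}\,g_{2},\ \sqrt{\rho_{3}}\,g_{3})\in\F^{n}.
\]
We compute $\Ex(a^{*}Ma)^{2}$ from the standard fourth moments. For $B\in\Sym^{d}$ with traceless part $B^{\circ}$,
\begin{equation}
\Ex(g^{*}Bg)^{2}=\begin{cases}(\tr B)^{2}+\dfrac{\omega d}{d+\omega}\|B^{\circ}\|_{F}^{2}&g\text{ uniform with }\|g\|^{2}=d,\\[2mm](\tr B)^{2}+\omega\|B\|_{F}^{2}&g\text{ standard Gaussian}.\end{cases}\label{eq:moments}
\end{equation}
For $i\ne j$ and a rectangular $B$, we have $\Ex(2\operatorname{Re}g_{i}^{*}Bg_{j})^{2}=2\omega\|B\|_{F}^{2}$. Terms that are odd in some $g_{i}$ have mean zero. Writing $\tau_{i}=\langle I_{i},M\rangle$, we obtain
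\begin{align*}
\Ex(a^{*}Ma)^{2}={}&\tau^{T}C\tau+\frac{\omega}{\rs+\omega}\|M_{[1]}\|_{F}^{2}+\frac{\omega}{r+\omega}\|M_{[2]}\|_{F}^{2}\\
&+(1-\delta)\|I_{3}MI_{3}\|_{F}^{2}+\omega\sum_{i<j}C_{ij}\|M_{[ij]}\|_{F}^{2}.
\end{align*}
Since $\|M_{[0]}\|_{F}^{2}=\tau_{1}^{2}/\rs+\tau_{2}^{2}/r+\|I_{3}MI_{3}\|_{F}^{2}$, this is the form (\ref{eq:family}) with
\[
w_{0}=w_{23}=1-\delta,\quad w_{13}=s(1-\delta),\quad w_{1}=\frac{\omega}{\rs+\omega},\quad w_{2}=\frac{\omega}{r+\omega},\quad w_{12}=\frac{\omega\delta}{\sqrt{r\rs}}.
\]
The mean of an integrable random element of a finite-dimensional space is a convex combination of finitely many of its values. Apply this to the random quadratic form $M\mapsto(a^{*}Ma)^{2}$, and absorb the coefficients into the vectors. This gives $a_{1},\ldots,a_{m}$ such that the matrices $A_{i}=a_{i}a_{i}^{*}$ satisfy $\|\cA(M)\|^{2}=\Ex(a^{*}Ma)^{2}$ for all $M$.

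We now verify (\ref{eq:weights}). The inequality $w_{12}\ge h$ is equivalent to $\omega\delta^{2}\ge r(1-\delta^{2})$, and it is strict when $\delta>\sqrt{r/(r+\omega)}$. The lower bounds hold because $s\ge1$ and $w_{1}\ge w_{2}\ge1-\delta^{2}$.

For the upper bounds, (\ref{eq:elem}) and (\ref{eq:rgamma}) give $1+\delta-2r\gamma\ge1$. The weights $w_{0},w_{1},w_{2},w_{23}$ are at most one, and so is $w_{13}\le\omega r\gamma\le2\delta^{2}/(1+\delta)$. This leaves
\[
\frac{\omega\delta}{\sqrt{r\rs}}\le1+\delta-\frac{2r(1-\delta)}{\omega}.
\]
If $\omega=2$ and $r=1$, both sides equal $2\delta$. Otherwise, both sides are affine in $\delta$, so we check the two endpoints. At $\delta=1$, the claim is $\omega/\sqrt{r\rs}\le2$. At $\delta=\sqrt{r/(r+\omega)}$, the left side is $\omega/\sqrt{\rs(r+\omega)}\le1$ and the right side is at least one. Lemma~\ref{lem:family} now gives the second part of Theorem~\ref{thm:psd}.\qed

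\section{Conclusions}

The RIP thresholds $1/2$ and $1/(1+\sqrt{\rs/r})$ are attained only by operators with substantially indefinite measurement matrices. Accounting for indefiniteness gives the threshold $\ds(\nu)$, which is never smaller. It is sharp for all $\nu>-1$ when $r=1$, for all $\nu\ge0$ when $\rs=1$, and in all ranks when $\nu\ge1/4$. For phase retrieval, the sharp threshold is $\sqrt{r/(r+2)}$ in the real case and $\sqrt{r/(r+1)}$ in the complex case, in every dimension $n>r$.

We have not determined the sharp threshold when $\rs\ge2$ and $\nu<1/4$. For semidefinite measurements, Theorem~\ref{thm:psd} locates the required search rank only to within an additive $\rs-1$.

\appendix

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

Let $d=r+\rs$ and $c_{ij}=\langle\cA(e_{i}e_{i}^{*}),\cA(e_{j}e_{j}^{*})\rangle$ for $i,j\le d$. Fix $i\ne j$. Apply the lower RIP bound to $e_{i}e_{j}^{*}+e_{j}e_{i}^{*}$, and also to $\sqrt{-1}\,(e_{i}e_{j}^{*}-e_{j}e_{i}^{*})$ if $\F=\C$. This gives $\sum_{l}|e_{i}^{*}A_{l}e_{j}|^{2}\ge(1-\delta)/\omega$. Since $\nu(\cA)\le0$, it follows that $c_{ij}\ge(1-\delta)/\omega$.

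Applying the same RIP bound to $e_{i}e_{i}^{*}-e_{j}e_{j}^{*}$ gives $c_{ii}+c_{jj}\ge2(1-\delta)+2c_{ij}$. Averaging over pairs shows that $\sum_{i}c_{ii}\ge d(1-\delta)(1+1/\omega)$. The upper RIP bound for $\sum_{i\le d}e_{i}e_{i}^{*}$ then yields
\[
(1+\delta)d\ge\sum_{i,j}c_{ij}\ge(1-\delta)d\Big(1+\frac{1}{\omega}+\frac{d-1}{\omega}\Big),
\]
which is $\kappa\ge1+d/\omega$.

For equality, consider the Gaussian form $(\tr M)^{2}+\omega\|M\|_{F}^{2}$ from (\ref{eq:moments}). On matrices of rank at most $d$, it lies between $\omega\|M\|_{F}^{2}$ and $(\omega+d)\|M\|_{F}^{2}$. As in Section~\ref{sec:counter}, it is realized by finitely many rank-1 measurements. Rescaling them gives $\delta$-RIP with $\kappa=1+d/\omega$.\qed

\end{document}
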